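\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{Solving finite time horizon switching games with a fixed number of modes in subexponential time}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies zero-sum switching games in discrete time whose payoffs are bounded functions of an exogenous Markov chain. The chain has an arbitrary state space and is known only through a simulator. For each fixed number of modes we prove that the value of a game with $T$ dates and payoffs bounded by $R$ can be estimated within $\eps$ in $\exp(CT^{1-c}\log^{C}(2R/\eps))$ operations, where $c>0$ and $C$ depend only on the number of modes. A simulated transition and an evaluation of the one-step game each count as one operation. Nearly optimal strategies can be played at a cost of the same form. By comparison, the cost of nested simulation is exponential in $T$. The estimate of the value extends to all monotone backward recursions that are nonexpansive in the maximum norm, and it requires no convexity, smoothness or mixing.
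\end{abstract}

\noindent\textbf{MSC2020 Classification:} 91A15, 91A55, 93E20, 60G40, 65C05, 68Q25.

\vspace{4pt}
\noindent\textbf{Key words:} switching games, Dynkin games, optimal switching, Snell envelope, nested simulation.

\section{Introduction}
The papers \cite{GT,HJ,Martyr} relate Dynkin games to optimal switching problems with two modes. Under suitable hypotheses the value of the game is the difference $Y^{1}-Y^{0}$ of the two switching values. Martyr \cite{Martyr} uses this identity to construct a saddle point, examines how the solution depends on the horizon, and values cancellable options by backward induction and regression. Both problems belong to a larger family of games in which each player can change the mode of a system \cite{HMM,HT}. It is natural to ask what it costs to solve such a game when the driving process is high-dimensional or path-dependent and can only be simulated.

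Regression and quantisation schemes for switching \cite{ACLP,GKP} have error bounds that deteriorate with the dimension, and the dimension-free approximation results of \cite{YW} need structural assumptions. Nested simulation \cite{BG,KMN,KMS} has neither drawback, but its cost is exponential in the number $T$ of dates. Its multilevel versions \cite{SHK,SW} improve the dependence on the accuracy for a fixed number of dates. An exponential dependence on the horizon is unavoidable when the controlled state is unrestricted \cite{Belomestny,KMN}.

The closest earlier results which avoid this dependence concern a single decision maker. Chen and Goldberg \cite{CG} solve optimal stopping problems in time polynomial in $T$ for each fixed accuracy. Cetin, Chen and Goldberg \cite{CCG} treat packing problems with an error proportional to $T$. These problems are linear programmes, whereas the value of a switching game is in general neither convex nor concave in its terminal payoff. We know of no published bound of the form $\exp(o(T))$ for two-player switching games with a general driving process.

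This paper proves such a bound. Fix the number $m$ of modes, and suppose that payoffs are bounded by $R$ and that the driving process can be restarted from any state it has produced. Theorem~\ref{thm:main} shows that the value can be estimated within $\eps$, with probability at least $2/3$, using
\[
\exp\bigl(C\,T^{1-c}\log^{C}(2R/\eps)\bigr)
\]
simulated transitions, evaluations of the one-step game and arithmetic operations. The constants $c>0$ and $C$ depend only on $m$. Switching costs may have either sign, and the players may move simultaneously, randomise or end the game. For optimal stopping at fixed accuracy the bound of \cite{CG} is much stronger. The contribution here is that the exponential dependence on $T$ can be removed for the whole class.

The proof is an induction suggested by the identity of \cite{Martyr}, which exchanges a problem in which play can end for one in which it cannot. We solve games with $m$ modes and exit by means of problems with $m$ modes and no exit. We then solve the latter, up to a common additive term, by means of games with $m-1$ modes and exit. Both steps combine expensive calculations, made independently on short time intervals, with a cheaper sequential pass. This arrangement is borrowed from the parareal method \cite{LMT}. As in \cite{CCG,CG}, intermediate quantities are evaluated only where they are needed. The main new ingredients are a lemma which tracks all solutions of a nonexpansive recursion by a short list of processes, and an inequality for a pair of Snell envelopes.

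The paper is organised as follows. Section~\ref{sec:prelim} describes the game, and Section~\ref{sec:notation} gives the notation and assumptions. The two induction steps are proved in Sections~\ref{sec:exit} and \ref{sec:mode}. Section~\ref{sec:main} contains the main theorem and the construction of strategies, and is followed by the conclusion.

\section{Preliminaries}\label{sec:prelim}
\subsection{The switching game}\label{sec:game}
Let $X=(X_t)_{t=0}^{T}$ be a Markov chain on a standard Borel space with a known initial state. The players cannot influence $X$. Since a state may record the whole past, the Markov property does not exclude path-dependent models.

Two players, $MAX$ and $MIN$, control a mode $i\in\{1,\dots,m\}$. At each date $t<T$ they observe $X_t$ and $i$, and simultaneously choose actions $a$ and $b$ from finite sets, possibly at random. Then $MAX$ receives $r_t(X_t;i,a,b)$ from $MIN$. The next mode is $j$ with probability $p_t(X_t;j\mid i,a,b)$, and with the remaining probability the game ends. This draw is conditionally independent of $X_{t+1}$. If play reaches date $T$ in mode $i$, then $MAX$ receives $\Gamma^{i}(X_T)$.

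For $z\in\mathbb{R}^m$ let $F^i_t(x;z)$ be the value of the matrix game with entries
\begin{equation}\label{eq:matrix}
r_t(x;i,a,b)+\sum_{j=1}^m p_t(x;j\mid i,a,b)\,z^j .
\end{equation}
By backward induction, as in \cite{Shapley}, the vector of values satisfies
\begin{equation}\label{eq:rec}
V_T=\Gamma(X_T),\qquad V_t=F_t\bigl(X_t;\E[V_{t+1}\mid X_t]\bigr),\quad t<T.
\end{equation}

\subsection{Dynkin games and optimal switching}
The discrete Dynkin game of \cite{Kifer,Martyr} is the case $m=1$ of \eqref{eq:rec} with
\[
F(z)=\min\{\gamma_-,\max\{-\gamma_+,\psi+z\}\},
\]
where $\psi$ is the running payoff and $\gamma_\pm$ are the stopping costs. Optimal switching corresponds to $F^i(z)=\max_j\{\psi_j-\gamma_{i,j}+z^j\}$. In the discrete form of the games of \cite{HMM,HT}, a mode is a pair. Each player selects one component and pays for changing it, while the running payoff depends on both components. Either player may also be given the right to cancel.

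All of these maps are monotone and nonexpansive. When play cannot end early, they also commute with the addition of a constant to every coordinate. Only these properties are used in estimating the value.

\section{Notation and assumptions}\label{sec:notation}
\subsection{Notation}
For $z\in\mathbb{R}^m$, $\max z$ and $\min z$ denote the largest and smallest coordinates, and
\[
|z|=\max_j|z^j|,\qquad \|z\|=\max z-\min z .
\]
Vectors are ordered coordinatewise. A scalar that is added to or compared with a vector stands for the corresponding constant vector. A map $F$ is \emph{monotone} if $z\le z'$ implies $F(z)\le F(z')$, \emph{nonexpansive} if $|F(z)-F(z')|\le|z-z'|$, and \emph{homogeneous} if $F(z+s)=F(z)+s$ for all scalars $s$. A monotone homogeneous map is nonexpansive, as one sees by applying it to $z\le z'+|z-z'|$.

The \emph{Snell envelope} of a real adapted process $(x_t)_{t=0}^h$ is given by $S_h=x_h$ and $S_t=\max\{x_t,\E_tS_{t+1}\}$, where $\E_t$ is the conditional expectation at date $t$. It is the smallest supermartingale that dominates $x$. Unless stated otherwise, constants implied by $O(\cdot)$ depend only on $m$.

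\subsection{Assumptions}
\begin{assumption}\label{ass:data}
The functions $F_t$ and $\Gamma$ in \eqref{eq:rec} are measurable, and each $F_t(x;\cdot)$ is a monotone nonexpansive map of $\mathbb{R}^m$. There is a known $R\ge1$ such that $|F_t(x;0)|\le R$ and $|\Gamma(x)|\le R$.
\end{assumption}

\begin{assumption}\label{ass:model}
Given the initial state, or a state $x$ that it has previously returned for a date $t<T$, a simulator returns an independent sample of the next state. A simulator call, an evaluation of $F_t(x;z)$ or $\Gamma(x)$, an arithmetic operation or comparison on real numbers, a memory access and the drawing of a random integer each count as one operation.
\end{assumption}

\subsection{Problems on trees}
Until Section~\ref{sec:main} we work on the complete $N$-ary tree of height $T$, where $N\ge2$, with the filtration generated by a uniformly random path from the root. An adapted process is then a function on the nodes. A \emph{tree problem} consists of a monotone nonexpansive map $F_x$ of $\mathbb{R}^m$ at each node $x$ other than the root, and a vector $\Gamma$ at each leaf, with $|F_x(0)|\le R$ and $|\Gamma|\le R$. Writing $F_t$ for the map met at date $t$, set
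\[
(\cB Z)_t=\E_t\bigl[F_{t+1}(Z_{t+1})\bigr].
\]
The \emph{solution} is defined by $Y_T=\Gamma$ and $Y_t=(\cB Y)_t$ for $t<T$. Thus $Y$ plays the part of the continuation value in \eqref{eq:rec}, and $|Y|\le R(T+1)$. The operator $\cB$ is monotone and satisfies
\begin{equation}\label{eq:nonexp}
|(\cB Z)_t-(\cB Z')_t|\le\E_t|Z_{t+1}-Z'_{t+1}| .
\end{equation}
A \emph{subsolution} is a process $L$ with $L_T\le\Gamma$ and $L\le\cB L$. It satisfies $L\le Y$, and the coordinatewise maximum of two subsolutions is again a subsolution. \emph{Supersolutions} are defined by reversing the inequalities.

Let $\cG_m$ be the class of tree problems with $m$ modes, and let $\cH_m$ be the subclass in which every map is homogeneous. For an accuracy $\eps\in(0,1]$ put $\Lambda=\log(2NTR/\eps)$.

\begin{definition}
Let $0<c\le1$. A class is \emph{$c$-tractable} if there is a randomised algorithm which, by querying the maps and terminal vectors, estimates $Y_0$ within $\eps$ in the norm $|\cdot|$ with probability at least $2/3$, using at most $\exp(O(T^{1-c}\Lambda^{O(1)}))$ operations.
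\end{definition}

By passing to a subtree, such an algorithm estimates $Y$ at any given node. The class $\cH_1$ is $1$-tractable, because in that case $Y_0=\E[\Gamma+\sum_{t\ge1}F_t(0)]$ can be estimated by ordinary Monte Carlo.

Our algorithms will be described as lists of \emph{arrays}, that is, functions on the nodes or on some of the nodes. A node on the boundary between two time intervals may carry one entry for each interval. Each entry is computed from the data and from earlier arrays, either exactly or as a random estimate with a prescribed tolerance. The next lemma allows us to argue as though all the arrays had been filled in and every estimate were within its tolerance.

\begin{lemma}\label{lem:comp}
Consider a list of $n$ arrays, where $\log n=O(\Lambda)$. Suppose that, when all earlier estimates are within their tolerances, an entry of the $i$th array can be produced in $q_i$ operations, counting each look-up in an earlier array as one, and is within its tolerance with probability at least $2/3$. Then the arrays can be filled at random so that, with probability at least $9/10$, every estimate is within its tolerance. Any single entry of this filling can be computed in
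\[
\exp\Bigl(\sum_{i=1}^n\bigl(\log q_i+O(\Lambda)\bigr)\Bigr)
\]
operations.
\end{lemma}
\begin{proof}
Halt any run that exceeds its budget. Replace each estimate by the coordinatewise median of $O(T\log N+\log n)$ independent runs. By Hoeffding's inequality, the conditional failure probability of each entry can be made at most $1/(20nN^{T+1})$. A union bound gives the first assertion.

To obtain a single entry, compute other entries only when they are requested, and store each result so that it is used consistently. The output has the same law as in the complete filling. The $i$th array multiplies the worst-case cost of a request by at most $q_ie^{O(\Lambda)}$, which gives the stated bound.
\end{proof}

We call $\log q_i+O(\Lambda)$ the \emph{weight} of the $i$th array. To prove $c$-tractability it is enough to produce a list of total weight $O(T^{1-c}\Lambda^{O(1)})$.

For an integer $1\le h\le T$, let $K=\lceil T/h\rceil$ and $t_k=\min\{kh,T\}$ for $0\le k\le K$. A \emph{block of level $k$} consists of a node at date $t_k$ and its descendants up to date $t_{k+1}$. Backward induction through these blocks defines an operator $\Phi_k$, which takes vectors at date $t_{k+1}$ to vectors at date $t_k$.

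An array whose entries require exact backward induction in a block has weight $O(h\Lambda)$. If the terminal data for all blocks are already available, one such array serves all $K$ levels. Solving the levels exactly one after another would instead have weight $O(T\Lambda)$, and this is what we must avoid.

\section{Solving games with exit by homogeneous problems}\label{sec:exit}
Suppose that the solution is known approximately. In a block we can compute exact upper and lower solutions from the two extreme terminal conditions. Where these are close, the approximation has already improved. Where they remain far apart, we show that the system can be replaced by a homogeneous one.

\begin{proposition}\label{prop:exit}
If $\cH_m$ is $c$-tractable, then $\cG_m$ is $c/(1+c)$-tractable.
\end{proposition}
\begin{proof}
Suppose that we have arrays $W_k$ with $|W_k-Y_{t_k}|\le\delta$ for all $k$. We construct arrays $W'_k$ satisfying
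\begin{equation}\label{eq:exitinv}
|W'_k-Y_{t_k}|\le e_k:=\frac34\delta+\frac{K-k}{8K}\,\delta\le\frac78\delta .
\end{equation}
First compute, in every block of every level $k$, the exact solutions $P^{\pm}$ with terminal data $W_{k+1}\pm\delta$. Then $P^-\le Y\le P^+$. Set $W'_K=\Gamma$. Suppose that $W'_{k+1}$ has been constructed, and consider a block of level $k$.

Let $\tau$ be the first date $t\ge t_k$ at which $\max(P^+_t-P^-_t)\le\frac32\delta$, or $t_{k+1}$ if there is no such date in the block. On $\{\tau<t_{k+1}\}$ let $\zeta=\frac12(P^+_\tau+P^-_\tau)$. On $\{\tau=t_{k+1}\}$ let $\zeta$ be the coordinatewise projection of $W'_{k+1}$ onto the box $[W_{k+1}-\delta/4,\,W_{k+1}+\delta/4]$. We claim that
\begin{equation}\label{eq:three}
|z-Y_t|\le e_{k+1},\qquad z\le P^-_t+\tfrac54\delta,\qquad z\ge P^+_t-\tfrac54\delta
\end{equation}
holds for $z=\zeta$ and $t=\tau$. In the first case this is immediate. In the second, the last two inequalities hold by the choice of the box. For the first inequality, suppose that the projection lowers coordinate $j$. Then $\zeta^j-Y^j_\tau\le e_{k+1}$, while $Y^j_\tau-\zeta^j\le\frac34\delta$. The case in which it raises the coordinate is symmetric.

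For a scalar $s$ define $\widehat F_x(z,s)=F_x(z-s)+s$. In the game, $s$ is an extra payment made when play ends. Since $F_x$ is monotone and nonexpansive, $\widehat F_x$ is monotone in $(z,s)$. Adding a constant to both $z$ and $s$ adds that constant to $\widehat F_x$. It follows that
\[
G_x(z)=\widehat F_x\bigl(z,s_x(z)\bigr),\qquad s_x(z)=\max(z-P^-_x)-\delta,
\]
is a monotone homogeneous map of $\mathbb{R}^m$. Define $Z_\tau=\zeta$ and, for $t<\tau$,
\[
Z_t=\E_t\bigl[G_{t+1}(Z_{t+1})\ind{t+1<\tau}+F_{t+1}(Z_{t+1})\ind{t+1=\tau}\bigr].
\]

We prove by backward induction that $z=Z_t$ satisfies \eqref{eq:three}. Suppose that this holds at a node $x$ which precedes $\tau$. Then
\[
\tfrac54\delta\ \ge\ \max(Z_x-P^-_x)\ \ge\ \max(P^+_x-P^-_x)-\tfrac54\delta\ >\ \tfrac14\delta,
\]
so $|s_x(Z_x)|\le\frac34\delta$. Every term in the average defining $Z_t$ therefore has the form $\widehat F_x(Z_x,s)$ with $|s|\le\frac34\delta$. If $Z_x\le z'+e$ and $e\ge\frac34\delta$, then
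\[
\widehat F_x(Z_x,s)\le\widehat F_x(z'+e,e)=F_x(z')+e .
\]
The analogous lower bound also holds. Apply these bounds with $z'$ equal to $Y_x$, $P^-_x$ and $P^+_x$, and average over the children. This proves \eqref{eq:three} at date $t$.

If $\tau=t_k$, then $Z_{t_k}=\zeta$ is known. Otherwise $Z_{t_k}$ is the root value of a problem in $\cH_m$ of height at most $h$. Its maps are $G$ before $\tau$ and the identity from $\tau$ onwards, and its terminal vector is $F_\tau(\zeta)$. These data can be evaluated by reading earlier arrays along a single path. Let $W'_k$ be an estimate of $Z_{t_k}$ within $\min\{1,\delta/(8K)\}$. This gives \eqref{eq:exitinv}.

Starting with $W=0$ and $\delta=R(T+1)$, we reach accuracy $\eps$ after $O(\Lambda)$ repetitions. The bounds on the data of the auxiliary problems, and their inverse tolerances, are $e^{O(\Lambda)}$. The total weight is thus
\[
O\bigl(\Lambda\,(h\Lambda+Kh^{1-c}\Lambda^{O(1)})\bigr).
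\]
Choose $h=\lceil T^{1/(1+c)}\rceil$ and apply Lemma~\ref{lem:comp}.
\end{proof}

\section{Solving homogeneous problems by games with one mode fewer}\label{sec:mode}
Let $m\ge2$. A \emph{standard block} is a tree of height $h\ge1$ with monotone homogeneous maps satisfying $F_x(0)=0$. These maps send $[0,1]^m$ into itself. In Sections~\ref{sec:track}--\ref{sec:block} we fix a standard block and write $Y$ for its solution with terminal data $\xi$, where $\xi$ takes values in $[0,1]^m$. We can afford to examine all the maps of the block in advance, but we cannot afford to read all of $\xi$.

\subsection{Tracking all solutions by a short list}\label{sec:track}
The following lemma provides a list of processes, independent of $\xi$, such that $Y$ is always close to one of them and seldom has to change from one to another. Neither bound depends on $N$ or $h$. Set $\lambda=23\cdot8^m$.

\begin{lemma}\label{lem:track}
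Let $0<\eta\le1/2$. From the maps alone one can compute, in $N^h(Nh/\eta)^{O(1)}$ operations, adapted processes $Q^1,\dots,Q^M$ with $M\le\eta^{-\lambda}$ and the following property. For every $\xi$ there is an adapted process $(q_t)_{t<h}$ with values in $\{1,\dots,M\}$ such that
\[
|Y_t-Q^{q_t}_t|\le\eta\quad(t<h),\qquad \E\,\#\{0<t<h:q_t\ne q_{t-1}\}\le\eta^{-\lambda}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: discretisation.} Let $\mu=1/\lceil6h/\eta\rceil$ and $\mathbb{G}=\{0,\mu,2\mu,\dots,1\}^m$. Let $F^\circ_x\colon\mathbb{G}\to\mathbb{G}$ be $F_x$ with each output coordinate rounded down to the grid. Distances in $\mathbb{G}$ are multiples of $\mu$, so $F^\circ_x$ is nonexpansive. For an adapted $\mathbb{G}$-valued process $g$ set
\[
\kappa_t(g)=\bigl|g_t-\E_t[F^\circ_{t+1}(g_{t+1})]\bigr|,\qquad t<h .
\]
Given $\xi$, let $y$ be $Y$ rounded down to the grid. Then $|y-Y|\le\mu\le\eta/2$ and $\kappa_t(y)\le3\mu$. In particular, $\sum_t\kappa_t(y)\le\eta/2$ on every path.

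\emph{Step 2: construction of the list.} Write $\mathbb{B}(z,\rho)$ for the set of grid points at distance at most $\rho$ from $z$. A \emph{cell} $(A,Q,\rho)$ consists of a radius $\rho>0$, an adapted $\mathbb{G}$-valued centre $Q$, and adapted sets $A_t\subset\mathbb{B}(Q_t,\rho)$. Its \emph{guide} is an adapted process $g$ which minimises $\E\sum_{t<h}\kappa_t(g)$ subject to
\[
g_t\in A_t\ \text{ if }A_t\ne\emptyset,\qquad g_t=Q_t\ \text{ otherwise}.
\]
We split the cell into a \emph{near} cell and a \emph{far} cell, given respectively by
\[
\bigl(\mathbb{B}(g,\rho/2),\,g,\,\rho/2\bigr)\qquad\text{and}\qquad\bigl(A\setminus\mathbb{B}(g,\rho/4),\,Q,\,\rho\bigr).
\]
Start from $(\mathbb{G},0,1)$ and split repeatedly. Discard a cell if its sets are empty at every node, and declare it final if its radius is at most $\eta/2$. The list consists of the centres of the final cells.

A cube of side $2\rho$ contains at most $8^m$ points whose mutual distances exceed $\rho/4$. If a set were still nonempty after $8^m$ successive passages to the far cell, then one of its points and the $8^m$ guides would contradict this bound. The tree of cells therefore has depth at most
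\[
\ell:=8^m\lceil\log_2(2/\eta)\rceil\le3\cdot8^m\log_2(1/\eta),
\]
and $M\le2^\ell\le\eta^{-\lambda}$.

A guide is found by dynamic programming. For each node and each allowed value, compute the least expected cost in its subtree. To do so, process the children one at a time, keeping the least cost for each partial sum of their images under $F^\circ$. There are at most $(N/\mu+1)^m$ such sums. This gives the stated running time.

\emph{Step 3: the cost of a guide during a visit.} A \emph{visit} to the cell $(A,Q,\rho)$ is a pair of stopping times $\sigma\le\tau\le h$ such that $y_t\in A_t$ for $\sigma\le t<\tau$. Its \emph{size} is
\[
w=\E\bigl[\ind{\sigma<\tau}\,(\rho+|y_\tau-Q_\tau|)\bigr].
\]
Consider a visit to a cell with $\rho>\eta/2$ and guide $g$, and put $D_t=|y_t-g_t|$. Since $|g-Q|\le\rho$, on $\{\sigma<\tau\}$ we have $D_\sigma\le2\rho$ and $D_\tau\le\rho+|y_\tau-Q_\tau|$.

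The process $g'$ that equals $y$ on $[\sigma,\tau)$ and $g$ elsewhere satisfies the constraints defining the guide. By nonexpansiveness,
\[
\kappa_t(g')\le
\begin{cases}
\kappa_t(g)+\E_t[D_{t+1}\ind{\sigma=t+1<\tau}], & t<\sigma,\\
\kappa_t(y)+\E_t[D_{t+1}\ind{\tau=t+1}], & \sigma\le t<\tau,\\
\kappa_t(g), & t\ge\tau .
\end{cases}
\]
The minimality of $g$ now gives
\[
\E\sum_{\sigma\le t<\tau}\kappa_t(g)\le\E\bigl[\ind{\sigma<\tau}(\rho+D_\sigma+D_\tau)\bigr]\le4w .
\]
Also $D_t\le\E_tD_{t+1}+\kappa_t(g)+\kappa_t(y)$. Hence every adapted set of dates $\mathcal{T}\subset[\sigma,\tau)$ satisfies
\begin{equation}\label{eq:almostsub}
\E\sum_{t\in\mathcal{T}}(D_{t+1}-D_t)\ge-5w .
\end{equation}

\emph{Step 4: splitting a visit.} We use the argument behind Doob's upcrossing inequality. Put $\theta_0=\sigma$ and, for $j\ge1$,
\[
\sigma_j=\inf\{t\ge\theta_{j-1}:D_t\le\rho/4\}\wedge\tau,\qquad
\theta_j=\inf\{t\ge\sigma_j:D_t>\rho/2\}\wedge\tau .
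\]
The pairs $(\sigma_j,\theta_j)$ are visits to the near cell, and the pairs $(\theta_{j-1},\sigma_j)$ are visits to the far cell. Finitely many of the corresponding intervals partition $[\sigma,\tau)$. Applying \eqref{eq:almostsub} to the union of the far intervals yields
\[
\E\sum_j(D_{\theta_j}-D_{\sigma_j})\le\E[\ind{\sigma<\tau}D_\tau]+5w\le6w .
\]
A nonempty near interval contributes $\rho/2+D_{\theta_j}$ to the total size. If $\theta_j<\tau$, this is at most $4(D_{\theta_j}-D_{\sigma_j})$. If $\theta_j=\tau$, it is at most $4(D_{\theta_j}-D_{\sigma_j})+2\rho$, and there is at most one such interval on each path. The near visits therefore have total size at most $26w$.

A nonempty far interval that ends before $\tau$ contributes at most $2\rho$, because $y$ is still in $A$ when it ends. It is followed by a nonempty near interval, which contributes at least $\rho/2$. A far interval that ends at $\tau$ contributes at most $w$ in expectation. So the far visits have total size at most $4\cdot26w+w$. Altogether, splitting multiplies the size by at most $131$.

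The initial visit $(0,h)$ has size at most $2$, and visits to discarded cells are empty. We obtain a partition of $[0,h)$ into visits to final cells, of total size at most $2\cdot131^\ell$. Final radii exceed $\eta/4$, so the expected number of nonempty intervals is at most $8\cdot131^\ell/\eta\le\eta^{-\lambda}$. Let $q_t$ label the final cell being visited at date $t$. Then $|Y_t-Q^{q_t}_t|\le\mu+\eta/2\le\eta$.
\end{proof}

\subsection{Improving bounds by freezing one mode}
If one coordinate is replaced by a known lower bound at every node, the remaining coordinates solve a problem in $\cG_{m-1}$. The error is then governed by the error in the frozen coordinate. We would like to freeze the coordinate whose bound is most accurate, but we do not know which one this is. Lemma~\ref{lem:track} supplies a short list of guesses.

\begin{lemma}\label{lem:improve}
Suppose that the list of Lemma~\ref{lem:track} and a subsolution $L\ge0$ are available. Let $S^-$ be the Snell envelope of $\min(Y-L)$. By solving $O(\eta^{-2\lambda-1})$ problems in $\cG_{m-1}$ at all nodes, one obtains a subsolution $L'\ge L$ with
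\[
\max(Y_0-L'_0)\le S^-_0+4\eta .
\]
These problems have height $h$ and data bounded by $2$, and the tolerance required is $(\eta/h)^{O(1)}$. Likewise, from a supersolution $U\le2$ one obtains a supersolution $U'\le U$ with $\max(U'_0-Y_0)\le S^+_0+4\eta$, where $S^+$ is the Snell envelope of $\min(U-Y)$.
\end{lemma}
\begin{proof}
We prove the first statement. The proof of the second is the same with the inequalities reversed. For each $q$ let $I^q_t$ be the first coordinate at which $Q^q_t-L_t$ is smallest. On $\{q_t=q\}$,
\begin{equation}\label{eq:goodmode}
(Y_t-L_t)^{I^q_t}\le\min(Y_t-L_t)+2\eta\le S^-_t+2\eta .
\end{equation}

Given a current subsolution $\widetilde L\ge L$, an \emph{update with index $q$} is defined as follows. Put $Z_h=\xi$ and, for $t<h$,
\[
Z^j_t=\begin{cases}\widetilde L^j_t,& j=I^q_t,\\ (\cB Z)^j_t,& j\ne I^q_t.\end{cases}
\]
The $m-1$ unfrozen coordinates solve a problem in $\cG_{m-1}$. Its map at a node $x$ inserts the known coordinate $I^q_x$ of $Z_x$, applies $F_x$, and deletes the coordinate frozen at the parent of $x$. Backward induction gives $Z\ge\widetilde L$. It follows that $\cB Z\ge\cB\widetilde L\ge\widetilde L$, so $Z$ is a subsolution.

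Let $n=\lceil2\eta^{-\lambda-1}\rceil$ and $\gamma=\eta/(n(2h+2))$. Compute $\widehat Z$ with $|\widehat Z-Z|\le\gamma$, and set
\[
\check Z_t=\widehat Z_t-(2(h-t)+1)\gamma .
\]
Then $\check Z_t\le Z_t-2(h-t)\gamma$ and $\check Z_{t+1}\ge Z_{t+1}-2(h-t)\gamma$. Thus $\check Z$ is a subsolution, and $\check Z\ge Z-\eta/n$. The update replaces $\widetilde L$ by the coordinatewise maximum of $\widetilde L$ and $\check Z$.

A \emph{sweep} consists of the updates with indices $1,\dots,M$. Let $L^{(i)}$ be the result of $i$ sweeps starting from $L$, and let $L'=L^{(n)}$. This uses $nM=O(\eta^{-2\lambda-1})$ auxiliary problems.

For a nonnegative subsolution $Z$ define
\[
\mathcal{E}_t(Z)=\bigl(\max(Y_t-Z_t)-S^-_t-2\eta\bigr)^+\le2 .
\]
Let $Z$ be the exact process in an update with index $q$. In an unfrozen coordinate, $Y_t-Z_t$ is at most $\E_t\max(Y_{t+1}-Z_{t+1})$, by monotonicity and homogeneity. Together with \eqref{eq:goodmode} and the supermartingale property of $S^-$, this gives
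\[
\mathcal{E}_t(Z)\le\E_t\mathcal{E}_{t+1}(Z)\quad\text{on }\{q_t=q\},\qquad \mathcal{E}_h(Z)=0 .
\]
For $t<h$, let $\nu(t)$ be the first date after $t$ at which the label changes, or $h$ if there is none. During sweep $i$ every index is used, and each exact process satisfies $L^{(i-1)}\le Z\le L^{(i)}+\eta/n$. Consequently, at every node with $t<h$,
\[
\mathcal{E}_t(L^{(i)})\le\E_t\bigl[\mathcal{E}_{\nu(t)}(L^{(i-1)})\ind{\nu(t)<h}\bigr]+\eta/n .
\]
Iterating shows that $\mathcal{E}_0(L^{(n)})$ is at most $\eta$ plus twice the probability that the label changes at least $n$ times. By Lemma~\ref{lem:track} and Markov's inequality, this is at most $2\eta$.
\end{proof}

\subsection{An inequality for two Snell envelopes}
Repeated use of Lemma~\ref{lem:improve} is not guaranteed to close the gap between the lower and upper bounds. The next lemma limits what can remain. It is essential that the constant in it is smaller than one.

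\begin{lemma}\label{lem:snell}
Let $L$ be a subsolution, $U$ a supersolution and $H$ a real supermartingale with $0\le L\le Y\le U\le H$. Put $\alpha=H-\max L$ and $\beta=\min U$. Then the Snell envelopes $S^-$ of $\min(Y-L)$ and $S^+$ of $\min(U-Y)$ satisfy
\[
S^-+S^+\le\tfrac23(\alpha+\beta).
\]
\end{lemma}
\begin{proof}
In a standard block, $\min z\le F_x(z)\le\max z$. Hence $\max L$ and $\max Y$ are submartingales, while $\min U$ and $\min Y$ are supermartingales. So $\alpha$, $\beta$ and
\[
u=H-\max Y,\qquad v=\min Y
\]
are supermartingales, with $0\le u\le\alpha$ and $0\le v\le\beta$.

Evaluate $Y-L$ at a coordinate where $Y$ is smallest and at one where $L$ is largest. Evaluate $U-Y$ at a coordinate where $Y$ is largest and at one where $U$ is smallest. This gives
\begin{equation}\label{eq:four}
\min(Y-L)\le\min\{v,\alpha-u\},\qquad \min(U-Y)\le\min\{u,\beta-v\}.
\end{equation}
By the minimality of Snell envelopes, $S^-\le v$, $S^+\le u$ and $S^\pm\le\min\{\alpha,\beta\}$.

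Consider a node at which $S^-=\min(Y-L)$. There \eqref{eq:four} gives $S^-+S^+\le(\alpha-u)+u=\alpha$. Similarly, $S^-+S^+\le\beta$ at a node where $S^+=\min(U-Y)$. In either case $S^-+S^+$ is bounded by both $\max\{\alpha,\beta\}$ and $2\min\{\alpha,\beta\}$. Therefore
\[
3(S^-+S^+)\le2\max\{\alpha,\beta\}+2\min\{\alpha,\beta\}=2(\alpha+\beta).
\]
This covers every leaf. At any remaining node, both Snell envelopes equal the conditional expectations of their next values. The claim follows there by backward induction, since $\alpha+\beta$ is a supermartingale.
\end{proof}

\subsection{An approximation for one block}\label{sec:block}
We now construct an approximation to $Y_0$ modulo constants. Its error need not be small. However, up to a small additive term, it is at most two thirds of the amount by which the spread of the output falls short of the expected spread of the input.

\begin{lemma}\label{lem:block}
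Suppose that $\min\xi=0$ at every leaf and that the list of Lemma~\ref{lem:track} is available. Using one array of Monte Carlo averages and $O(\eta^{-2\lambda-2})$ auxiliary problems of the kind in Lemma~\ref{lem:improve}, one obtains $z\in[0,2]^m$ such that
\begin{equation}\label{eq:block}
\|Y_0-z\|\le\tfrac23\bigl(\E\|\xi\|-\|z\|\bigr)+6\eta .
\end{equation}
\end{lemma}
\begin{proof}
Estimate the martingale $\E_t\max\xi=\E_t\|\xi\|$ within $\gamma=\eta/(2h+2)$, and add $(2(h-t)+1)\gamma$ to the estimate. As in the proof of Lemma~\ref{lem:improve}, the result is a supermartingale $H$ with
\[
\E_t\|\xi\|\le H_t\le\E_t\|\xi\|+\eta\le\tfrac32 .
\]
Start with the subsolution $L^{0}=0$ and the supersolution $U^{0}=H$. Apply both parts of Lemma~\ref{lem:improve} $J=\lceil3/\eta\rceil$ times, obtaining $L^{i}$ and $U^{i}$ for $i\le J$. Here superscripts count the applications. The numbers
\[
\pi_i=H_0-\max L^{i}_0+\min U^{i}_0
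\]
are nonincreasing and lie in $[0,3]$. Choose $i<J$ with $\pi_i\le\pi_{i+1}+\eta$, and put $z=\frac12(L^{i+1}_0+U^{i+1}_0)$.

We have $-\frac12(U^{i+1}_0-Y_0)\le Y_0-z\le\frac12(Y_0-L^{i+1}_0)$. Lemmas~\ref{lem:improve} and \ref{lem:snell}, applied to $L^{i}$ and $U^{i}$, therefore give
\[
\|Y_0-z\|\le\tfrac12\bigl(\tfrac23\pi_i+8\eta\bigr)\le\tfrac13\pi_{i+1}+5\eta .
\]
On the other hand, $\max z\le\frac12(\max L^{i+1}_0+H_0)$ and $\min z\ge\frac12\min U^{i+1}_0$. Hence
\[
\|z\|\le H_0-\tfrac12\pi_{i+1}\le\E\|\xi\|+\eta-\tfrac12\pi_{i+1}.
\]
Eliminating $\pi_{i+1}$ proves \eqref{eq:block}.
\end{proof}

\subsection{The passage through all blocks}
The right-hand side of \eqref{eq:block} telescopes when the approximation is used on successive blocks. This yields a contraction over the whole horizon.

\begin{proposition}\label{prop:mode}
If $\cG_{m-1}$ is $c$-tractable, then $\cH_m$ is $c/(2\lambda+4)$-tractable.
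\end{proposition}
\begin{proof}
Consider a problem in $\cH_m$ of height $T$. For arrays $W_k$ at the dates $t_k$ with $W_K=\Gamma$, define the \emph{defects} $d_k=\|\Phi_k(W_{k+1})-W_k\|$. Suppose that for a known $\Delta>0$,
\begin{equation}\label{eq:defect}
\E_{t_k}\sum_{j=k}^{K-1}d_j\le\Delta\qquad\text{for every $k<K$, at every node of date $t_k$.}
\end{equation}
We construct arrays $W'_k$ whose defects $d'_k$ satisfy \eqref{eq:defect} with $\frac56\Delta$ in place of $\Delta$.

In each block of level $k$, let $P$ be the exact solution with terminal data $W_{k+1}$. The maps
\[
\widetilde F_x(z)=\frac{F_x(P_x+2\Delta z)-F_x(P_x)}{2\Delta}
\]
define a standard block. Compute its list from Lemma~\ref{lem:track} with $\eta=1/(72K)$. These calculations involve $W$ but not $W'$. They form a single array for all levels, of weight $O(h\Lambda)$.

Set $W'_K=\Gamma$ and write $s_k=\|W'_k-W_k\|$. Suppose that $W'_{k+1}$ has been constructed and that $s_{k+1}\le2\Delta$ at every node. In each block of level $k$ put
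\[
\xi=\frac{W'_{k+1}-W_{k+1}-\min(W'_{k+1}-W_{k+1})}{2\Delta}\in[0,1]^m .
\]
Let $\widetilde Y$ be the solution of the standard block with these terminal data. Then $P+2\Delta\widetilde Y$ solves the original block with terminal data $W_{k+1}+2\Delta\xi$. By homogeneity, adding a random scalar to the terminal data adds its conditional expectation to the solution. So $\Phi_k(W'_{k+1})$ and $P_{t_k}+2\Delta\widetilde Y_0$ differ by a constant vector.

Take $z$ from Lemma~\ref{lem:block} and set $W'_k=P_{t_k}+2\Delta z$. Since $2\Delta\|z\|=\|W'_k-P_{t_k}\|\ge s_k-d_k$, inequality \eqref{eq:block} gives
\[
d'_k+\tfrac23s_k\le\tfrac23\bigl(\E_{t_k}s_{k+1}+d_k\bigr)+12\eta\Delta .
\]
Sum these inequalities over the levels $k,\dots,K-1$, take conditional expectations, and use $s_K=0$. We obtain
\[
\E_{t_k}\sum_{j=k}^{K-1}d'_j+\tfrac23s_k\le\tfrac23\Delta+12K\eta\Delta=\tfrac56\Delta .
\]
This is the required bound on the new defects. It also shows that $s_k\le\frac54\Delta$, so the construction can proceed to the preceding level.

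Initially take $W_k=0$ for $k<K$. Then \eqref{eq:defect} holds with $\Delta=2R(T+1)$. After $O(\Lambda)$ repetitions it holds with $\Delta\le\eps/2$. Each repetition increases $\sup|W|$ by at most $Rh+4\Delta$, so $W$ remains bounded by $e^{O(\Lambda)}$.

It remains to recover the additive constant. Let $f_k$ be the first coordinate of $\Phi_k(W_{k+1})-W_k$, and define
\[
\overline W_k=W_k+\E_{t_k}\sum_{j=k}^{K-1}f_j .
\]
By homogeneity,
\[
|\Phi_k(\overline W_{k+1})-\overline W_k|=|\Phi_k(W_{k+1})-W_k-f_k|\le d_k .
\]
It follows from \eqref{eq:nonexp} and \eqref{eq:defect} that $|Y_0-\overline W_0|\le\eps/2$. The $f_k$ form one more array of weight $O(h\Lambda)$, and Monte Carlo then estimates $\overline W_0$ within $\eps/2$.

Each repetition uses $O(K\eta^{-2\lambda-2})=O(K^{2\lambda+3})$ arrays of solutions to problems in $\cG_{m-1}$, and a comparable number of arrays of weight $O(\Lambda)$. The total weight is
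\[
O\bigl(\Lambda\,(h\Lambda+K^{2\lambda+3}h^{1-c}\Lambda^{O(1)})\bigr).
\]
Put $c'=c/(2\lambda+4)$ and $h=\lceil T^{1-c'}\rceil$. Then $K\le2T^{c'}$ and $K^{2\lambda+3}h^{1-c}=O(T^{1-c'})$. Lemma~\ref{lem:comp} completes the proof.
\end{proof}

\section{Dependence of the cost on the time horizon}\label{sec:main}
\subsection{The value of the game}
We now return to the recursion \eqref{eq:rec} for a general chain $X$.

\begin{theorem}\label{thm:main}
For each $m\ge1$ there are constants $c>0$ and $C<\infty$, depending only on $m$, and a randomised algorithm with the following property. Under Assumptions~\ref{ass:data} and \ref{ass:model}, for all $T\ge1$ and $\eps,\delta\in(0,1/2)$, the algorithm returns $\widehat V$ with
\[
\mathsf{P}\bigl(|\widehat V-V_0|\le\eps\bigr)\ge1-\delta
\]
and uses at most
\begin{equation}\label{eq:cost}
\exp\bigl(C\,T^{1-c}\log^{C}(2R/\eps)\bigr)\,\log(1/\delta)
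\end{equation}
operations. One can take $c=2^{-C_0m^2}$ for an absolute constant $C_0$.
\end{theorem}
\begin{proof}
The class $\cH_1$ is $1$-tractable. Apply Propositions~\ref{prop:exit} and \ref{prop:mode} alternately along the sequence
\[
\cH_1,\ \cG_1,\ \cH_2,\ \cG_2,\ \dots,\ \cH_m,\ \cG_m .
\]
The step from $\cH_j$ to $\cG_j$ divides the exponent by at most $2$. The step from $\cG_{j-1}$ to $\cH_j$ divides it by $46\cdot8^j+4$. Thus $\cG_m$ is $c_m$-tractable, where $\log(1/c_m)$ is at most an absolute constant times $m^2$.

We pass from the chain to a tree by the usual random tree construction \cite{BG,KMN}. Let $F_T$ be the identity, and put $y_T=\Gamma$ and $y_t(x)=\E[V_{t+1}\mid X_t=x]$ for $t<T$. Then
\[
y_t(x)=\E\bigl[F_{t+1}(X_{t+1};y_{t+1}(X_{t+1}))\bigm|X_t=x\bigr],\qquad V_0=F_0(X_0;y_0(X_0)).
\]
Starting from $X_0$, give each node $N$ independently simulated successors. Attach to them the corresponding maps and terminal vectors, and let $Y$ solve the resulting problem in $\cG_m$.

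The integrand above is bounded by $R(T+1)$. Its sample average over $N$ successors therefore has expected error at most $R(T+1)\sqrt{m/N}$. By nonexpansiveness these errors add over the dates. Taking the expectation over the random tree,
\[
\E|Y_0-y_0(X_0)|\le RT(T+1)\sqrt{m/N}.
\]
With $N=\lceil400mR^2T^2(T+1)^2/\eps^2\rceil$, the error exceeds $\eps/2$ with probability at most $1/10$.

Run the algorithm for $\cG_m$ with accuracy $\eps/2$, taking a median so that its failure probability is at most $1/10$. Generate and store a node of the tree only when the algorithm asks for it or for one of its descendants. Each query needs at most $T$ simulator calls. Applying $F_0(X_0;\cdot)$ to the output estimates $V_0$ within $\eps$ with probability at least $4/5$.

Here $\Lambda=O(\log T+\log(2R/\eps))$, and the powers of $\log T$ are absorbed by taking $c\le c_m/2$. The coordinatewise median of $O(\log(1/\delta))$ independent runs has the stated properties.
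\end{proof}

\subsection{Nearly optimal strategies}
\begin{corollary}\label{cor:strategies}
Consider the game of Section~\ref{sec:game} with measurable data satisfying $|r_t|\le R$ and $|\Gamma|\le R$, under Assumption~\ref{ass:model}, and let $\eps\in(0,1/2)$. Starting from mode $i$, $MAX$ has a strategy whose expected payoff is at least $V^i_0-\eps$ against every strategy of $MIN$. Likewise, $MIN$ has a strategy which holds the expected payoff to at most $V^i_0+\eps$. Each strategy can be played using
\[
\exp\bigl(C\,T^{1-c}\log^C(2R/\eps)\bigr)
\]
operations and the solution of one matrix game per date, where $c>0$ and $C$ depend only on $m$.
\end{corollary}
\begin{proof}
At date $t$, apply Theorem~\ref{thm:main} from the current state, with the first map replaced by the identity, to estimate $y=y_t(X_t)$. Use fresh randomness, accuracy $\eps/(4T)$ and failure probability $\eps/(8RT(T+1))$. Project the estimate onto the cube of radius $R(T+1)$. The result $\widehat y$ has conditional expected error at most $\eps/(2T)$.

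In mode $j$, let $MAX$ play an optimal mixed action for the matrix \eqref{eq:matrix} with $z=\widehat y$. Whatever $MIN$ does, the expected current payment plus the true continuation value is at least
\[
F^j_t(X_t;\widehat y)-|\widehat y-y|\ge V^j_t-2|\widehat y-y| .
\]
Summing over the dates shows that the total expected loss is at most $\eps$. The argument for $MIN$ is symmetric. The additional powers of $\log T$ in the cost are absorbed by decreasing $c$.
\end{proof}

\section{Conclusion}
For any fixed number of modes, a discrete-time zero-sum switching game with bounded payoffs can be solved approximately from a simulator at a cost that is subexponential in the horizon. The state space of the driving process enters only through the cost of simulating a transition and evaluating the one-step game. The proof extends the exchange between stopping games and switching problems in \cite{Martyr} to an approximate reduction that can be repeated, removing one mode at a time.

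The result concerns the order of the cost. The exponent $c$ is very small, and we do not propose the algorithm as a practical method. We have not proved a matching lower bound. In particular, we do not know whether $T^{1-c}$ in \eqref{eq:cost} can be replaced by $T^{o(1)}$ for two-player games with a fixed number of modes.

\begin{thebibliography}{99}
\bibitem{ACLP} R.~A\"id, L.~Campi, N.~Langren\'e and H.~Pham. A probabilistic numerical method for optimal multiple switching problem and application to investments in electricity generation. arXiv:1210.8175.
\bibitem{Belomestny} D.~Belomestny. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.
\bibitem{BG} M.~Broadie and P.~Glasserman. Pricing American-style securities using simulation. \emph{J. Econom. Dynam. Control} 21 (1997).
\bibitem{CCG} S.~Cetin, Y.~Chen and D.~A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.
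\bibitem{CG} Y.~Chen and D.~A. Goldberg. Polynomial-time algorithm for optimal stopping with fixed accuracy. \emph{Stochastic Systems} (2026), doi:10.1287/stsy.2024.0075.
\bibitem{GKP} P.~Gassiat, I.~Kharroubi and H.~Pham. Time discretization and quantization methods for optimal multiple switching problem. arXiv:1109.5256.
\bibitem{GT} X.~Guo and P.~Tomecek. Connections between singular control and optimal switching. \emph{SIAM J. Control Optim.} 47 (2008).
\bibitem{HJ} S.~Hamad\`ene and M.~Jeanblanc. On the starting and stopping problem: application in reversible investments. \emph{Math. Oper. Res.} 32 (2007).
\bibitem{HMM} S.~Hamad\`ene, R.~Martyr and J.~Moriarty. A probabilistic verification theorem for the finite horizon two-player zero-sum optimal switching game in continuous time. \emph{Adv. Appl. Probab.} 51 (2019).
\bibitem{HT} Y.~Hu and S.~Tang. Switching game of backward stochastic differential equations and associated system of obliquely reflected backward stochastic differential equations. \emph{Discrete Contin. Dyn. Syst.} 35 (2015).
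\bibitem{KMN} M.~Kearns, Y.~Mansour and A.~Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning} 49 (2002).
\bibitem{KMS} M.~Kearns, Y.~Mansour and S.~Singh. Fast planning in stochastic games. In \emph{Proc. 16th Conference on Uncertainty in Artificial Intelligence} (2000).
\bibitem{Kifer} Y.~Kifer. Game options. \emph{Finance Stoch.} 4 (2000).
\bibitem{LMT} J.-L. Lions, Y.~Maday and G.~Turinici. R\'esolution d'EDP par un sch\'ema en temps ``parar\'eel''. \emph{C. R. Acad. Sci. Paris S\'er. I Math.} 332 (2001).
\bibitem{Martyr} R.~Martyr. Solving finite time horizon Dynkin games by optimal switching. arXiv:1411.4438.
\bibitem{SHK} B.~\c{S}en, Y.~Hu and D.~Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075.
\bibitem{Shapley} L.~S. Shapley. Stochastic games. \emph{Proc. Natl. Acad. Sci. USA} 39 (1953).
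\bibitem{SW} Y.~Syed and G.~Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In \emph{Proc. 40th International Conference on Machine Learning} (2023).
\bibitem{YW} J.~Ye and H.~Y. Wong. Duality and DeepMartingale for high-dimensional optimal switching: computable upper bounds and approximation-expressivity guarantees. arXiv:2604.08080.
\end{thebibliography}
\end{document}
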